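# Intrinsic Rewards in GFlowNets Need Backward Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFlowNet) builds an object in at most $H$ steps on a directed acyclic graph and aims to sample it in proportion to a reward. Pan et al. (2022) attach intrinsic rewards to transitions so that forward rollouts discover the modes of a sparse reward. We ask when such exploration can be guaranteed to work, and show that the answer depends on the directions in which the agent may move.

Suppose the agent is given a model within a factor $e^{\pm\varepsilon}$ of a correct flow on every edge. Any method that reaches new states only by forward actions needs $\exp(\Omega(\varepsilon^2H))$ steps, in the worst case, to find one member of a set holding almost all the reward. This holds for every intrinsic reward and with unrestricted resets. Plain importance sampling matches the exponent up to a constant.

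We then let the intrinsic reward of an edge drive motion in both directions. With a linear form of random network distillation, this gives a polynomial-time sampler whenever some unknown combination of the features approximates some correct flow within a polynomial factor. Its exploration never reads the reward, so the reward may be arbitrarily sparse.

## 1 Introduction

GFlowNets (Bengio et al., 2021, 2023) are used when many different high-reward objects are wanted. They learn from the trajectories they visit, so a mode that is never visited may never be learned. Pan et al. (2022) address this with Generative Augmented Flow Networks (GAFlowNets). Each edge receives an extra flow toward a *pseudo-exit*, equal to a novelty score from random network distillation (RND; Burda et al., 2019). The forward policy is thereby drawn toward unfamiliar regions.

Their theorem says that the sampler is correct if the loss is zero on all trajectories and the intrinsic rewards have vanished. It leaves open the question that motivates the method. Can intrinsic rewards find the modes of a sparse reward, in an exponentially large graph, in polynomial time?

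Some assumption is needed, since nothing can quickly find a single rewarded leaf of an unstructured tree. The natural assumption is that the model can represent a correct flow approximately. On trees, a given approximate flow is known to suffice: backtracking and particle filtering correct its errors at polynomial cost (Sinclair and Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026). GFlowNets, however, are designed for graphs in which many trajectories lead to the same state. There, a step to a parent can reach a state that no rollout has visited. We show that such steps make an exponential difference.

Our contributions are the following.

- **A barrier for all forward exploration.** Even with a flow model accurate to $e^{\pm\varepsilon}$ on every edge, forward exploration needs $\exp(\Omega(\varepsilon^2H))$ queries (Theorem 1). This covers the edge-based, state-based and joint GAFlowNets, as well as tree search and sequential Monte Carlo.
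- **The sharp exponent.** Importance sampling, with no exploration bonus, needs $H\exp(O(\varepsilon^2H))$ queries (Theorem 2). Forward exploration is therefore polynomial in the worst case exactly when $\varepsilon=O(\sqrt{\log H/H})$.
- **Provably efficient intrinsic rewards.** A bidirectional version of edge-based augmentation samples in polynomial time (Theorem 3). It needs only features whose span contains a rough upper bound on a correct flow. It needs no initial policy with good coverage, and its bonuses need not vanish.

## 2 Background

Let $G=(\mathcal S,\mathbb A)$ be a finite directed acyclic graph (DAG) in which every state is reachable from an initial state $s_0$. The states without children form the terminal set $\mathcal X\not\ni s_0$. Every trajectory from $s_0$ to $\mathcal X$ has at most $H$ edges. A reward $R:\mathcal X\to\mathbb R_{\ge0}$ with $Z=\sum_xR(x)>0$ defines the target $p=R/Z$.

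A *flow for $R$* is a function $F:\mathbb A\to\mathbb R_{\ge0}$ whose inflow equals its outflow at every nonterminal $s\ne s_0$, and whose inflow at $x\in\mathcal X$ is $R(x)$. Normalizing $F$ over outgoing edges gives a forward policy $P_F$, and normalizing over incoming edges gives a backward policy $P_B$. These define the same law on trajectories $\tau=(s_0\to\dots\to x)$ (Bengio et al., 2023):

$$P^*(\tau)=\prod_tP_F(s_{t+1}\mid s_t)=p(x)\prod_tP_B(s_t\mid s_{t+1}).\tag{1}$$

Under this law an edge $e$ is used with probability $F(e)/Z$, so $\sum_eF(e)\le HZ$. A reward generally has many flows, because any backward policy yields one.

### 2.1 Approximate flows and local access

**Accurate models.** A function $\hat F:\mathbb A\to\mathbb R_{\ge0}$ is *$\varepsilon$-accurate* if some flow $F$ for $R$ satisfies $e^{-\varepsilon}F\le\hat F\le e^{\varepsilon}F$ on every edge. The flow matching loss of such a model is at most $4\varepsilon^2$ at every state that carries flow.

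**Queries.** States have arbitrary names. A query at $s$ returns its children, its parents, the model values or features of all incident edges, and $R(s)$ if $s$ is terminal. A sampler outputs a terminal state that it has queried, or reports failure. Its error is the total variation (TV) distance between the law of its output and $p$.

**Forward explorers.** A *forward explorer* is a randomized algorithm that queries only $s_0$ and children of states it has already queried. It has unlimited memory and computation, and may resume from any visited state. A *bidirectional* algorithm may also query parents.

Training a GFlowNet on forward rollouts and then sampling from it is a forward explorer. This is so for any network, any intrinsic reward, any replay of stored trajectories, and the flow matching, detailed balance and trajectory balance (Malkin et al., 2022) objectives.

## 3 Related Work

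**GFlowNets.** Other exploration methods include Thompson sampling (Rector-Brooks et al., 2023) and auxiliary exploration networks (Dall'Antonia et al., 2026). Backward moves are used by Zhang et al. (2022), Shen et al. (2023) and Kim et al. (2024). Theorem 1 shows that this ingredient cannot in general be removed. Silva et al. (2025) relate balance violations to sampling error, and Hu et al. (2026) prove finite-time accuracy when the training distribution has uniform coverage. Our question is how coverage can be obtained.

**Sampling with imperfect guidance.** The use of a reversible walk to correct approximate counts is due to Sinclair and Jerrum (1989). Rohatgi et al. (2025) adapt it to language models, and Jeon et al. (2026) to any-order generation. Theorem 3 builds on this idea but must also find the edge weights.

Golowich et al. (2026) give polynomial guarantees for sequential Monte Carlo. Their value estimates refer to a known transition kernel, which here would amount to knowing $P_B$ exactly. An $\varepsilon$-accurate model determines $P_B$ only up to $e^{\pm2\varepsilon}$ per step. The estimator in Theorem 2 is due to Pitt (1987). Rote (2026) studies it together with multi-agent extensions, which are also forward explorers.

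**Directed graph access.** Access to incoming edges is known to help in property testing (Bender and Ron, 2002; Peng and Wang, 2023). Our lower bound must in addition respect the promise of an accurate flow on every edge. Its last step uses random lifts (Amit and Linial, 2002) and random names, as in Childs et al. (2003).

**Intrinsic motivation.** Elliptical bonuses and determinant potentials come from linear bandits (Abbasi-Yadkori et al., 2011), and reward-free exploration from Jin et al. (2020). Foster et al. (2025) explore efficiently when regularized values are linear, while Du et al. (2020) show that misspecified linear values can force exponential cost in reinforcement learning. Our update also resembles $\ell_1$ Lewis weights (Cohen and Peng, 2015) and flat-histogram sampling (Wang and Landau, 2001).

## 4 Bidirectional Augmented Flow Networks

We first determine what forward exploration can achieve, and then change the augmentation to remove its limitation.

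### 4.1 Forward exploration with arbitrary intrinsic rewards

We consider a setting that favors the learner, in which an accurate model is supplied before training begins.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$ and $\varepsilon^2H\ge C\log(2/\varepsilon)$. There is a distribution over DAGs $G$, models $\hat F$ and sets $\mathcal X^*\subseteq\mathcal X$ such that:*

1. *Every instance has horizon at most $H$ and degrees at most $H^2$. For the reward $R\equiv1$, the model $\hat F$ is $\varepsilon$-accurate and $p(\mathcal X^*)\ge1-e^{-c\varepsilon^2H}$.*
2. *Every forward explorer making at most $e^{c\varepsilon^2H}$ queries visits $\mathcal X^*$ with probability at most $e^{-c\varepsilon^2H}$.*

Each such explorer therefore has TV error at least $1-2e^{-c\varepsilon^2H}$ on some instance. Part 2 also holds for the sparse reward $\mathbf 1_{\mathcal X^*}$, since all rewards seen before the first visit to $\mathcal X^*$ are zero. In that case the explorer almost never sees a nonzero reward.

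The proof is in Appendix A. It groups states by time and by a position in a binary tree whose edges are subdivided into paths of length about $1/\varepsilon$. All transitions between these states have the same model value. The flow at a position is thus encoded in the *number* of states there, which a forward explorer cannot see.

One secret leaf $z$ produces a small surplus of states. Out-degrees that depend only on time and depth amplify this surplus until it dominates, and then steer the population from the root to $z$. The population moves slowly enough for a correct flow to follow it, and it passes $\Theta(\varepsilon^2H)$ forks. Yet queries away from $z$ reveal essentially nothing about which branches it takes.

### 4.2 Forward exploration without intrinsic rewards

Let $\hat P_F$ and $\hat P_B$ be the policies obtained by normalizing $\hat F$. Draw $n$ independent trajectories from $\hat P_F$, and return the endpoint of one chosen in proportion to

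$$w(\tau)=R(x)\prod_t\frac{\hat P_B(s_t\mid s_{t+1})}{\hat P_F(s_{t+1}\mid s_t)}.$$

**Theorem 2.** *If $\hat F$ is $\varepsilon$-accurate and $n\ge e^{6\varepsilon^2H}/\alpha^2$, this forward explorer has TV error at most $\alpha$ and uses at most $(H+1)n$ queries.*

The short proof is in Appendix B. Together with Theorem 1, it shows that no intrinsic reward improves the worst-case exponent of this baseline by more than a constant factor.

### 4.3 Bidirectional intrinsic reward augmentation

We now drop the supplied model. The learner sees only edge features $\phi:\mathbb A\to\mathbb R^d$.

**Definition.** Let $\kappa\ge1$ and $B>0$. A reward $R$ is *$(\kappa,B)$-covered* if there are a flow $F$ for $R$ and a vector $\theta$ with $\|\theta\|_2\le B$ such that

$$\frac{F(e)}Z\le|\langle\phi(e),\theta\rangle|\quad\text{for all }e,\qquad\sum_e|\langle\phi(e),\theta\rangle|\le\kappa H.\tag{2}$$

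Neither $F$ nor $\theta$ is known. If the span of the features contains an $\varepsilon$-accurate model, a rescaling of that model satisfies (2) with $\kappa=e^{2\varepsilon}$. Condition (2) is weaker than accuracy, because it permits large overestimates on individual edges.

We keep a positive definite matrix $\Lambda$ and use the intrinsic reward

$$r(e)=\sqrt{\phi(e)^\top\Lambda^{-1}\phi(e)}.\tag{3}$$

The agent crosses an edge in either direction with probability proportional to $r(e)$. As in Pan et al. (2022), each edge has a pseudo-exit. Here the pseudo-exit is occasionally taken, and taking it trains the novelty model.

> **Algorithm 1: Bidirectional augmented flows.**
>
> Given $\kappa$, $B$ and $n$, set $q=1/(\kappa Hn)$, $\Lambda=B^{-2}I$, and $\omega\equiv0$ on $\mathcal X$. Write $e\ni s$ for the incoming and outgoing edges of $s$. With $r$ given by the current $\Lambda$, let
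> $$W(s)=\mathbf 1\{s=s_0\}+(1+q)\sum_{e\ni s}r(e).$$
> Run $n$ episodes. Each starts at $s=s_0$ and repeats the following steps until it ends.
>
> 1. If $s\in\mathcal X$, add $1/(nW(s))$ to $\omega(s)$.
> 2. Take exactly one of these actions.
>    - For each $e\ni s$, with probability $r(e)/W(s)$, move to the other end of $e$.
>    - For each $e\ni s$, with probability $qr(e)/W(s)$, take its pseudo-exit: add $\phi(e)\phi(e)^\top/r(e)^2$ to $\Lambda$ and end the episode.
>    - If $s=s_0$, with probability $1/W(s_0)$, end the episode.
>
> Return $\hat Z=\sum_xR(x)\omega(x)$ and a state $x$ drawn with probability $R(x)\omega(x)/\hat Z$. Report failure if $\hat Z=0$.

The bonus (3) is a linear form of RND. Take a random target $\langle\phi(e),\bar\theta\rangle$ with $\bar\theta\sim N(0,B^2I)$. Observe it at each pseudo-exit, with Gaussian noise whose standard deviation is the current bonus. The posterior covariance is then $\Lambda^{-1}$, so $r(e)$ is the root-mean-square error of the fitted predictor (compare Osband et al., 2018).

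**Theorem 3.** *Let $0<\alpha<1$, let*

$$\Gamma\ge\max\Big\{2,\ 2d\log_2\Big(1+B\sum_e\|\phi(e)\|_2\Big)\Big\},$$

*and run Algorithm 1 with $n=\lceil12H\Gamma/\alpha^2\rceil$.*

1. *In expectation, it makes $O(\kappa H^2\Gamma^2/\alpha^2)$ steps and updates $\Lambda$ at most $\Gamma$ times.*
2. *For every $(\kappa,B)$-covered reward, its TV error is at most $\alpha$ and $\mathbb E|\hat Z/Z-1|\le\alpha$.*

If $\|\phi\|_2\le1$ and degrees are at most $A\ge2$, one may take $\Gamma=O(d(H\log A+\log(1+B)))$. Each step costs $O(Ad^2)$ arithmetic operations, so the algorithm runs in polynomial time. The reward enters only in the last line, so one run can be reused for different covered rewards.

The proof, in Appendix C, shows that the bonus remains an upper bound on the normalized correct flow, up to a random factor of mean at most 2. Meanwhile each pseudo-exit doubles $\det\Lambda$, which forces pseudo-exits to be rare. These two facts imply that the walk misses little of the target.

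**Corollary 4.** *Given an $\varepsilon$-accurate model with $\varepsilon\le1$, Algorithm 1 attains TV error $\alpha$ with $O(H^2\log^2(2H)/\alpha^2)$ expected queries. On the instances of Theorem 1, the same bound holds for the sparse reward $\mathbf 1_{\mathcal X^*}$.*

For fixed $\varepsilon$ and $\alpha$, the same instances thus need $e^{\Omega(H)}$ forward queries and $\tilde O(H^2)$ bidirectional ones.

## 5 Conclusion

With an $\varepsilon$-accurate flow model, the worst-case cost of forward exploration is $\exp(\Theta(\varepsilon^2H))$ up to polynomial factors, whatever intrinsic reward is used. Edge-based intrinsic rewards that act in both directions achieve polynomial cost under a much weaker assumption.

The lower bound is a worst-case query bound, and does not conflict with the gains that GAFlowNets show on benchmarks. The upper bound concerns linear spans of features, and it produces a sampler rather than an amortized forward policy. Extending it to learned nonlinear features remains open.

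## Reproducibility Statement

This paper reports no experiments. All results are proved in Appendices A–C.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Amit, N. Linial. Random graph coverings I. *Combinatorica*, 2002.
- M. Bender, D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 2002.
- E. Bengio et al. Flow network based generative models for non-iterative diverse candidate generation. NeurIPS, 2021.
- Y. Bengio et al. GFlowNet foundations. *JMLR*, 2023.
- Y. Burda, H. Edwards, A. Storkey, O. Klimov. Exploration by random network distillation. ICLR, 2019.
- A. Childs et al. Exponential algorithmic speedup by a quantum walk. STOC, 2003.
- M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- P. Dall'Antonia et al. Avoid what you know: divergent trajectory balance for GFlowNets. arXiv:2602.17827, 2026.
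- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.
- N. Golowich et al. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- R. Hu, Y. Chen, Z. Li, L. Huang. Towards understanding the training of GFlowNets: a theoretical perspective. arXiv:2610.13711, 2026.
- K. Jeon, T.-D. Vuong, M. Tao. VGB for masked diffusion model. arXiv:2606.28301, 2026.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- M. Kim et al. Local search GFlowNets. ICLR, 2024.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- N. Malkin et al. Trajectory balance: improved credit assignment in GFlowNets. NeurIPS, 2022.
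- I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
- L. Pan, D. Zhang, A. Courville, L. Huang, Y. Bengio. Generative augmented flow networks. arXiv:2210.03308, 2022.
- P. Peng, Y. Wang. An optimal separation between two property testing models for bounded degree directed graphs. arXiv:2305.13089, 2023.
- L. Pitt. A note on extending Knuth's tree estimator to directed acyclic graphs. *Information Processing Letters*, 1987.
- J. Rector-Brooks et al. Thompson sampling for improved exploration in GFlowNets. Preprint, 2023.
- D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.
- G. Rote. Estimating the number of nodes and paths in a DAG by following a random path. arXiv:2610.38586, 2026.
- M. Shen et al. Towards understanding and improving GFlowNet training. ICML, 2023.
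- T. Silva et al. When do GFlowNets learn the right distribution? ICLR, 2025.
- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- F. Wang, D. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Physical Review Letters*, 2001.
- D. Zhang et al. Generative flow networks for discrete probabilistic modeling. ICML, 2022.

## A Proof of Theorem 1

All implied constants are absolute. Let $K\ge2$ be even, and let $\ell$ be an integer exceeding a sufficiently large absolute constant. Put $\delta=1/\ell$ and $m=K\ell$. We choose $K$ and $\ell$ in Section A.5.

### A.1 A tree with a hidden leaf

Let $\mathcal T$ be the complete binary tree of depth $K$, with every edge replaced by a path of $\ell$ edges. We call its vertices *positions*, and write $|v|$ for depth and $v\sim w$ for adjacency. Define a symmetric Markov kernel by

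$$P(v,w)=\tfrac14\quad(v\sim w),\qquad P(v,v)=1-\tfrac14\deg v.$$

Its nonzero entries lie in $[1/4,3/4]$. Fix a leaf $z$. For $v\ne z$, let $v^+$ be the neighbor of $v$ that is closer to $z$.

**Lemma 1.** *There is a positive function $\psi$ on $\mathcal T$ with $\psi(z)=1$ such that, for all $v\ne z$,*

$$(P\psi)(v)=(1+3\delta^2)\psi(v),\qquad1\le\psi(v^+)/\psi(v)\le e^{40\delta}.$$

*If $v$ is a proper ancestor of $z$, then $\psi(v^+)/\psi(v)\ge e^{2\delta}$.*

*Proof.* Let $\gamma=12\delta^2$. Working toward $z$, define

$$\xi_v=\gamma+\sum_{w:\,w^+=v}\frac{\xi_w}{1+\xi_w},$$

and then set $\psi(v)=\psi(v^+)/(1+\xi_v)$. For $v\ne z$,

$$4(P\psi-\psi)(v)=\psi(v)\Big(\xi_v-\sum_{w^+=v}\frac{\xi_w}{1+\xi_w}\Big)=\gamma\psi(v).$$

At a subdivision vertex, the recursion applies the increasing map $\eta(y)=\gamma+y/(1+y)$. Induction gives $\eta^{\circ i}(y)\le1/i+i\gamma$ for all $y\ge0$ and $i\ge1$. If $v\neq z$ is a vertex of the original binary tree and $w^+=v$, then $\xi_w$ results from $\ell-1$ applications of $\eta$, so $\xi_w\le14\delta$. Hence $\xi_v\le\gamma+28\delta$. Each of the next $\ell-1$ applications adds at most $\gamma$. Thus $\xi\le28\delta+\ell\gamma=40\delta$ everywhere.

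On $[0,3\delta]$ we have $\eta(y)\ge y+\gamma-y^2\ge y+3\delta^2$. By monotonicity, $\eta^{\circ\ell}(0)\ge3\delta$. From a proper ancestor $v$ of $z$, the path up to the root and down its other side leads away from $z$ for at least $\ell$ steps. Therefore $\xi_v\ge\eta^{\circ\ell}(0)\ge3\delta$, and $1+3\delta\ge e^{2\delta}$. ∎

The diameter of $\mathcal T$ is $2m$, so $e^{-80K}\le\psi\le1$. Define

$$h_t=1+\delta(1+3\delta^2)^t\psi.$$

Then

$$h_{t+1}(w)=(Ph_t)(w)\qquad\text{for }w\ne z.\tag{4}$$

### A.2 A slowly moving distribution

Let $T_1$ be the least integer with $\delta(1+3\delta^2)^{T_1}\ge e^{80K}$. Put

$$T=T_1+K\ell^2=O(\ell^2(K+\log\ell)),\qquad J_t=\delta(t-T_1)_+,$$

so that $J_T=m$. For $0\le t\le T$, define

$$a_t(v)=\beta_t\exp\big(-\delta|v|-40\delta(|v|-J_t)_+\big),\qquad\mu_t(v)=a_t(v)h_t(v),$$

where $\beta_t$ makes $\mu_t$ a probability distribution. By the symmetry of the tree, $\beta_t$, and hence $a_t$, does not depend on $z$. Let $\mathcal N_z=\{v:\operatorname{dist}(v,z)\le m/2\}$.

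**Lemma 2.**

1. *If $P(v,w)>0$, the ratios $\mu_t(w)/\mu_t(v)$, $a_{t+1}(w)/a_t(v)$ and $h_{t+1}(w)/h_t(v)$ are $e^{O(\delta)}$. Also $\mu_{t+1}(v)/\mu_t(v)=e^{O(\delta^2)}$.*
2. *For every $t$ and every edge $v\sim w$, one of the two components left by deleting that edge has $\mu_t$-mass $O(\ell)\mu_t(v)$.*
3. *$\mu_T(\mathcal T\setminus\mathcal N_z)=O((2/e)^{K/2})$.*

*Proof.* Both $\log h_t$ and $\log(a_t/\beta_t)$ change by $O(\delta)$ across an edge and by $O(\delta^2)$ in one time step. It follows that $\beta_{t+1}/\beta_t=e^{O(\delta^2)}$, which proves part 1.

For the other parts, let $o_t$ be the position at depth $\lfloor J_t\rfloor$ on the path from the root to $z$. We claim that whenever $v$ lies on the path from $o_t$ to $w$,

$$\mu_t(w)\le O(1)\,e^{-\delta\operatorname{dist}(v,w)}\mu_t(v).\tag{5}$$

If $t\le T_1$, then $o_t$ is the root. A downward step multiplies $a_t$ by $e^{-41\delta}$ and $h_t$ by at most $e^{40\delta}$, which gives (5).

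If $t>T_1$, the second term of $h_t$ is at least 1 everywhere. So $\mu_t$ is within a constant factor of a multiple of

$$\tilde\mu(v)=\exp\big(-\delta|v|-40\delta(|v|-\lfloor J_t\rfloor)_+\big)\psi(v).$$

There are three kinds of step away from $o_t$.

- An upward step ends at an ancestor of $o_t$. It multiplies the exponential by $e^\delta$ and $\psi$ by at most $e^{-2\delta}$.
- A downward step away from $z$ multiplies the exponential by at most $e^{-\delta}$ and does not increase $\psi$.
- A downward step toward $z$ lies below $o_t$. It multiplies the exponential by $e^{-41\delta}$ and $\psi$ by at most $e^{40\delta}$.

Each step multiplies $\tilde\mu$ by at most $e^{-\delta}$, proving (5).

For fixed $v$, there are $O(2^{i/\ell})$ positions at distance $i$, and $\sum_{i\ge0}(2/e)^{i/\ell}=O(\ell)$. Summing (5) over the component that does not contain $o_t$ proves part 2.

Finally, $o_T=z$. By part 1, the $\ell$ positions nearest $z$ have comparable masses, so $\mu_T(z)=O(\delta)$. Summing (5) with $v=z$ over distances $i>m/2$ proves part 3. ∎

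**Lemma 3.** *For each $t<T$ there is a coupling $g_t$ of $\mu_t$ and $\mu_{t+1}$ with $g_t(v,w)=e^{O(\delta)}\mu_t(v)P(v,w)$.*

*Proof.* For $v\sim w$, let $U$ be the component containing $w$ after that edge is deleted. Put $j(v,w)=\mu_{t+1}(U)-\mu_t(U)$. Both measures have mass one, so

$$j(v,w)=-j(w,v),\qquad\sum_{v\sim w}j(v,w)=\mu_{t+1}(w)-\mu_t(w).$$

Computing $|j|$ on the component given by Lemma 2(2) yields $|j(v,w)|=O(\delta^2\ell)\mu_t(v)=O(\delta)\mu_t(v)$. Set

$$g_t(v,w)=\frac{\mu_t(v)+\mu_t(w)}8+\frac{j(v,w)}2\quad(v\sim w),\qquad g_t(v,v)=\mu_t(v)-\sum_{w\sim v}g_t(v,w),$$

and let the other entries be zero. Since the nonzero entries of $P$ are at least $1/4$, the stated estimate holds, and in particular $g_t\ge0$. The row sums are $\mu_t$. The column sum at $w$ is $\mu_t(w)+\sum_{v\sim w}j(v,w)=\mu_{t+1}(w)$. ∎

### A.3 The graph and its flow

Define

$$\rho_t^0(v,w)=P(v,w)\frac{a_{t+1}(w)}{a_t(v)},$$

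which does not depend on $z$. Let $\rho_t=\rho_t^0$, except that the column $w=z$ is multiplied by $h_{t+1}(z)/(Ph_t)(z)=e^{O(\delta)}$. By (4), the symmetry of $P$, and Lemma 2,

$$\sum_v\mu_t(v)\rho_t(v,w)=\mu_{t+1}(w),\qquad\rho_t(v,w)=e^{O(\delta)}P(v,w).\tag{6}$$

Let $D=T\ell$ and $k_t(v,w)=\lceil D\rho_t(v,w)\rceil$. Then $k_t=e^{O(1/D)}D\rho_t$, each entry is at most $D$, and each row sum is at most $2D$. Define

$$n_0(v)=D^{T+1}\Big\lceil\frac{Da_0(v)}{\min a_0}\Big\rceil,\qquad n_{t+1}(w)=\frac1D\sum_vn_t(v)k_t(v,w).$$

Each $n_t(v)$ is a positive multiple of $D^{T+1-t}$, and so is at least $D$.

Put $N=D^{T+2}/\min a_0$. Since $1\le h_0\le1+\delta$, we have $n_0=e^{O(\delta)}N\mu_0$. By (6), each ratio $n_{t+1}/(N\mu_{t+1})$ is a weighted average of the preceding ratios, multiplied by $e^{O(1/D)}$. As $T/D=\delta$,

$$n_t(v)=e^{O(\delta)}N\mu_t(v)\qquad(0\le t\le T).\tag{7}$$

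Create $n_t(v)$ states of *type* $(t,v)$. Those with $t=T$ are terminal. Give each state of type $(t,v)$, $t<T$, exactly $k_t(v,w)$ edges to states of type $(t+1,w)$, wired as follows. List the $Dn_{t+1}(w)$ edges entering that type, grouped first by source type and then by source state. Assign them cyclically to its $n_{t+1}(w)$ states.

There are no parallel edges, because $k_t\le D\le n_{t+1}(w)$. Every target state has exactly $D$ parents. The number of its parents of type $(t,v)$ is within 1 of $n_t(v)k_t(v,w)/n_{t+1}(w)$. When $P(v,w)>0$, this quantity is at least $D/8$ by (6) and (7). The number of such parents is therefore

$$e^{O(1/D)}\,n_t(v)k_t(v,w)/n_{t+1}(w).\tag{8}$$

Put $\hat F=1/D$ on all these edges. Next add a directed tree of out-degree at most $D$ and depth $\lceil\log_DN_0\rceil$, whose leaves are the $N_0=\sum_vn_0(v)$ states at time zero. On an edge of this tree, let $\hat F$ be the number of leaves below it. This tree and the types of its leaves are chosen independently of $z$. Call the resulting DAG $G_z$.

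**Lemma 4.** *On $G_z$, the model $\hat F$ is $O(\delta)$-accurate for $R\equiv1$.*

*Proof.* We define a flow backward from $F(x)=1$, writing $F(s)$ for the flow through $s$. A state $s'$ of type $(t+1,w)$ draws the fraction $g_t(v,w)/\mu_{t+1}(w)$ of its flow from its parents of type $(t,v)$, in equal shares. These fractions sum to one, so flow is conserved.

For $s$ of type $(t,v)$, put $y(s)=F(s)n_t(v)/(N\mu_t(v))$. By (8),

$$F(s\to s')=e^{O(1/D)}\,y(s')\,\frac{Ng_t(v,w)}{n_t(v)k_t(v,w)}.\tag{9}$$

Sum over the children of $s$ and use $\sum_wg_t(v,w)=\mu_t(v)$. This shows that $y(s)$ is $e^{O(1/D)}$ times a weighted average of the values $y(s')$. At terminal states $y=e^{O(\delta)}$ by (7), so $y=e^{O(\delta+T/D)}=e^{O(\delta)}$ throughout.

Substituting Lemma 3, (6) and (7) into (9) gives $F(s\to s')=e^{O(\delta)}/D$. Also $F(s)=e^{O(\delta)}$ at time zero. Summing these values over leaves extends $F$ to the initial tree with the same accuracy. ∎

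### A.4 Hiding the leaf

Choose $z$ uniformly among the $2^K$ leaves, and let $M=D^22^K$. Replace each state of $G_z$ by $M$ copies, and each edge by an independent uniformly random perfect matching between the copies of its endpoints. Copied edges keep their values of $F$ and $\hat F$.

Connect a new initial state to the $M$ copies of the old one by a fixed tree of out-degree at most $D$ and depth $\lceil\log_DM\rceil$. On an edge of this top tree, let $\hat F$ be $N_0$ times the number of leaves below it. The model remains $O(\delta)$-accurate. Finally, name the states by a uniformly random bijection with $\{1,\dots,|\mathcal S|\}$, and sort query answers by name. By symmetry, $|\mathcal S|$ does not depend on $z$.

Let $\mathcal X^*$ consist of the terminal states with position in $\mathcal N_z$. By (7) and Lemma 2,

$$p(\mathcal X\setminus\mathcal X^*)=O((2/e)^{K/2}).\tag{10}$$

Consider a forward explorer making $Q\le2^{K/4}$ queries, without repetition. We also tell it the type of each child it sees. For a state preceding time zero, the type is its place in the top tree or in the initial tree of $G_z$.

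Define an *ideal oracle* as follows. It returns children with the prescribed types and multiplicities, using $\lceil D\rho_t^0\rceil$ in place of $k_t$. It returns the known parent and, at times $t\ge1$, another $D-1$ parents. Every newly returned state gets a uniformly random unused name, and model values and rewards are as prescribed. The ideal transcript is independent of $z$.

In the real graph, expose matching edges and names only as queries reveal them. At most $E=3DQ$ edges are exposed. Call an exposure a *collision* if its other endpoint has already been seen.

Edges of the top tree cause no collisions. Indeed, all noninitial states up to time zero have a unique parent, so a state of the top tree is first seen from its parent. For any other exposure, conditionally on $z$ and all previous exposures, the other endpoint is uniform among at least $M-E$ copies. At most $E+1$ of these have been seen. Hence

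$$\Pr(\text{some collision})\le\frac{E(E+1)}{M-E}=O(2^{-K/2}).$$

Without collisions, a newly queried state other than $s_0$ has exactly one exposed edge, and all its other neighbors are new. If its position is outside $\mathcal N_z$, or if it precedes time zero, its multiplicities are those of the ideal oracle. We can therefore couple the two transcripts until a collision occurs or a position in $\mathcal N_z$ is queried.

For a fixed position $v$, the event $v\in\mathcal N_z$ requires $v$ and $z$ to share their ancestor at depth $m/2$. Its probability is at most $2^{-K/2}$. A union bound over the ideal transcript gives

$$\Pr(\text{the explorer queries a state of }\mathcal X^*)\le Q2^{-K/2}+O(2^{-K/2})=O(2^{-K/4}).\tag{11}$$

### A.5 Choice of parameters

We have $\max a_0/\min a_0=e^{41K}$ and $|\mathcal T|\le\ell2^{K+1}$. Thus $\log_DN_0$ and $\log_DM$ are $O(T)$, and the horizon is $O(\ell^2(K+\log\ell))$.

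Take $\ell=\lceil C_1/\varepsilon\rceil$, with $C_1$ large enough that the model is $\varepsilon$-accurate. Take $K=2\lfloor c_1\varepsilon^2H\rfloor$ with $c_1$ small. If $C$ is large and $\varepsilon^2H\ge C\log(2/\varepsilon)$, the horizon is at most $H$, and degrees are at most $3D\le3H\ell\le H^2$. Equations (10) and (11) now give the theorem for a small enough $c$ and a large enough $C$. ∎

## B Proof of Theorem 2

The following resampling lemma is also used in Appendix C.

**Lemma 5.** *Let $\nu$ be a random nonnegative measure on $\mathcal X$ with $\mathbb E\nu(x)\le p(x)$ for all $x$, and let $\sigma=\nu(\mathcal X)$. Sampling from $\nu/\sigma$, and failing if $\sigma=0$, has TV error at most $\mathbb E|\sigma-1|$.*

*Proof.* Both the output law and $p$ dominate the measure $\mathbb E[\nu/\max(1,\sigma)]$. Its total mass is $\mathbb E\min(1,\sigma)\ge1-\mathbb E|\sigma-1|$. ∎

Let $F$ witness the accuracy of $\hat F$, and discard the edges on which both vanish. Along a trajectory, put

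$$U=\prod_t\frac{\hat P_F(s_{t+1}\mid s_t)}{P_F(s_{t+1}\mid s_t)},\qquad V=\prod_t\frac{\hat P_B(s_t\mid s_{t+1})}{P_B(s_t\mid s_{t+1})}.$$

By (1), rollouts have law $UP^*$ and $w/Z=V/U$. Therefore

$$\mathbb E(w/Z)^2=\mathbb E_{P^*}[V^2/U]\le\big(\mathbb E_{P^*}V^4\big)^{1/2}\big(\mathbb E_{P^*}U^{-2}\big)^{1/2}.$$

Under $P^*$, reveal the factors of $U$ in forward order and those of $V$ in backward order. Conditionally on the preceding steps, each factor $\zeta$ has mean one, and $\log\zeta$ lies in an interval of length $2\varepsilon$. Hoeffding's lemma gives, for real $b$,

$$\mathbb E\zeta^b\le\exp\big(b\,\mathbb E\log\zeta+b^2\varepsilon^2/2\big).$$

The case $b=1$ and Jensen's inequality give $-\varepsilon^2/2\le\mathbb E\log\zeta\le0$. So $\mathbb E\zeta^4\le e^{8\varepsilon^2}$ and $\mathbb E\zeta^{-2}\le e^{3\varepsilon^2}$. Each product has at most $H$ factors, and hence $\mathbb E(w/Z)^2\le e^{6\varepsilon^2H}$.

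Let $\nu$ put mass $w(\tau)/(nZ)$ at the endpoint of each sampled trajectory. The $\hat P_B$-probabilities of the trajectories ending at a rewarded state sum to one, so $\mathbb E\nu=p$. By independence, $\mathbb E|\sigma-1|\le(e^{6\varepsilon^2H}/n)^{1/2}\le\alpha$. Lemma 5 completes the proof. ∎

## C Proof of Theorem 3 and Corollary 4

Delete the edges with $\phi(e)=0$, and keep the undirected component of $s_0$. This changes neither the walk nor any flow satisfying (2). On the remaining edges, $r>0$. Write $\|a\|_\Lambda=(a^\top\Lambda a)^{1/2}$. By Cauchy–Schwarz,

$$|\langle\phi(e),a\rangle|\le r(e)\|a\|_\Lambda.\tag{12}$$

### C.1 One episode

Condition on the matrix $\Lambda$ at the start of an episode. We use standard electrical network identities (Lyons and Peres, 2016), and derive those we need.

Let $L$ be the symmetric matrix with diagonal entries $W(s)$ and with entry $-r(e)$ at the two ends of each edge $e$. Then

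$$y^\top Ly\ \ge\ \mathcal D(y):=y(s_0)^2+\sum_{e=(s\to s')}r(e)\big(y(s')-y(s)\big)^2.\tag{13}$$

The walk has substochastic transition matrix $I-\operatorname{diag}(W)^{-1}L$ and ends almost surely. Started at $s$, it visits $s'$ an expected $L^{-1}(s,s')W(s')$ times. In particular, $L^{-1}$ has nonnegative entries.

Put $u(s)=L^{-1}(s,s_0)$. This is the probability that a walk started at $s$ ends without a pseudo-exit, so $0\le u\le1$. By symmetry of $L$, an episode visits $s$ an expected $u(s)W(s)$ times. Consequently,

$$\Pr\big(\text{pseudo-exit on }e=(s\to s')\big)=qr(e)\big(u(s)+u(s')\big)\le2qr(e).\tag{14}$$

Let $\chi=1-u(s_0)$ be the total probability of a pseudo-exit. The expected number of moves is $\sum_er(e)(u(s)+u(s'))=\chi/q$. Since $u^\top Lu=u(s_0)$, inequality (13) also gives

$$\mathcal D(1-u)\le\chi^2+u(s_0)-u(s_0)^2=\chi.\tag{15}$$

### C.2 Growth of the novelty matrix

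Index quantities by their episode $i$, and let $\Lambda_{n+1}$ be the final matrix. Fix $a\in\mathbb R^d$. A pseudo-exit on $e$ adds $b^2$ to $\|a\|_\Lambda^2$, where $b=|\langle\phi(e),a\rangle|/r(e)$. By (12), $b\le\|a\|_\Lambda$, so the norm itself increases by at most $b/2$.

By (14), its expected increase in one episode is at most $q\sum_e|\langle\phi(e),a\rangle|$. As $nq=1/(\kappa H)$,

$$\mathbb E\|a\|_{\Lambda_i}\le\frac{\|a\|_2}B+\frac1{\kappa H}\sum_e|\langle\phi(e),a\rangle|\qquad(i\le n+1).\tag{16}$$

Let $k$ be the number of updates, and let $b_1,\dots,b_d$ be the coordinate vectors. Each update multiplies $\det\Lambda$ by $1+\phi(e)^\top\Lambda^{-1}\phi(e)/r(e)^2=2$. Hadamard's inequality gives

$$2^k=\det(B^2\Lambda_{n+1})\le\prod_{j=1}^d\big(B\|b_j\|_{\Lambda_{n+1}}\big)^2.$$

Take logarithms and apply Jensen's inequality, (16) and $\kappa H\ge1$. This yields

$$\sum_{i=1}^n\mathbb E\chi_i=\mathbb Ek\le\Gamma.\tag{17}$$

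The expected number of steps is thus at most $n+\Gamma/q=n+\kappa H\Gamma n$, which proves part 1.

### C.3 Accuracy

Fix a covered reward with witnesses $F$ and $\theta$, and let $f=F/Z$. Extend $p$ by zero outside $\mathcal X$. For an episode, define

$$\mathcal E=1+\sum_e\frac{f(e)^2}{r(e)}.$$

By (2) and (12), $f(e)\le r(e)\|\theta\|_\Lambda$. By (2) and (16), $\mathbb E\|\theta\|_{\Lambda_i}\le2$. Since $\sum_ef(e)\le H$,

$$\mathbb E\mathcal E_i\le1+2H\le3H.\tag{18}$$

For any function $y$ on states, flow conservation gives

$$\langle p,y\rangle=y(s_0)+\sum_{e=(s\to s')}f(e)\big(y(s')-y(s)\big).$$

By Cauchy–Schwarz, $\langle p,y\rangle^2\le\mathcal E\,\mathcal D(y)$. Apply this to $y=1-u$ using (15), and to $y=L^{-1}p$ using (13). We obtain

$$0\le1-\langle p,u\rangle\le\sqrt{\mathcal E\chi},\qquad p^\top L^{-1}p\le\mathcal E.\tag{19}$$

Let $Y$ be the sum of $p(s)/W(s)$ over all visits in the episode. Conditionally on earlier episodes, $\mathbb EY=\langle p,u\rangle$. Expanding the square and using the Markov property at the earlier of each pair of visits gives, under the same conditioning,

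$$\mathbb EY^2\le2\sum_xu(x)p(x)(L^{-1}p)(x)\le2p^\top L^{-1}p\le2\mathcal E.\tag{20}$$

Now put $\nu(x)=p(x)\omega(x)$. Its expectation is $p(x)\,n^{-1}\sum_i\mathbb Eu_i(x)\le p(x)$, and its total mass is $\sigma=\hat Z/Z=n^{-1}\sum_iY_i$. Split each $Y_i$ into its conditional mean and a martingale difference. By (17)–(20), Cauchy–Schwarz and $\Gamma\ge2$,

$$\mathbb E|\sigma-1|\le\frac1n\sum_i\mathbb E\sqrt{\mathcal E_i\chi_i}+\frac1n\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}\le\sqrt{\frac{3H\Gamma}n}+\sqrt{\frac{6H}n}\le\alpha.$$

Algorithm 1 samples from $\nu/\sigma$, so Lemma 5 proves part 2. ∎

### C.4 Proof of Corollary 4

Take $d=1$ and $\phi=\hat F$. Let $Z_0$ be the outflow of $\hat F$ at $s_0$. It is known after one query and lies within a factor $e^{\pm\varepsilon}$ of $Z$. The choice $\theta=e^\varepsilon/Z$ satisfies (2) with $\kappa=e^2$ and $B=e^2/Z_0$. Moreover $B\sum_e\hat F(e)\le e^4H$, so we may take $\Gamma=O(\log(2H))$.

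For the reward $\mathbf 1_{\mathcal X^*}$, retain only the flow carried by trajectories ending in $\mathcal X^*$. This is a flow for that reward, it is at most $F$ on every edge, and its total is at least $Z/2$ by (10). Doubling $\theta$, $B$ and $\kappa$ therefore gives (2) again. Theorem 3 proves both claims. ∎
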